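# Which Gate Is Optimal? Evidence Gates and Minimax Detection on Manipulable Relations

Claude

*Autonomous unpublished manuscript*

## Abstract

A fraud detector that reads a relation can be attacked through it. Dongmo and Fokam Ninyim (2026) studied linear detectors on one relation with two possible degrees. They proved that a degree gate beats dropping or reweighting the relation while the attacker cannot afford to open the gate. We identify the best of all detectors and remove the budget window.

Our first main result gives the exact minimax detector against unrestricted edge injection. It covers any number of relations with zero-inflated constant, binomial, Poisson, or negative binomial degrees. This detector gates each relation on its accumulated evidence of fraud, needs no cost estimate, and strictly beats every selection, reweighting, and degree gate of neighbor means. Our second main result allows deletions and a budget shared across relations: gated sums of messages, clipped in proportion to edit costs, are optimal up to explicit errors. For arbitrary degree laws, we show that no finite budget makes an informative relation useless when degrees have heavier-than-Gaussian tails. For binary neighbor features we also find the exact optimum against injection.

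## 1 Introduction

Graph-based fraud detectors score a node from its own features and those of its neighbors under several relations. A fraudulent node controls part of this input. It can buy ties to innocent-looking nodes and cut ties to accomplices, at prices that differ between relations. Dongmo and Fokam Ninyim (2026) showed that such edits often push a graph detector below its graph-free counterpart, and proposed to use a relation only at nodes of large enough degree.

Their Theorem 1 supports this proposal in a contextual stochastic block model (CSBM) with one relation, degrees in $\{0,d\}$, and Gaussian approximations of linear scores. Suppose the attacker affords $b\ge1$ injections, too few to neutralize the neighbor mean. Then a gate at degree $\tau$ that cannot be closed beats selection and reweighting when $b<\tau\le d$, and it adds nothing when $b\ge\tau$. The hypothesis admits deletions that leave the gate open, but the proof of the gain over dropping treats only injections, so we read it as a theorem about injections.

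That theorem compares three linear designs. We ask: *what is the best detector of any kind, and does the relation lose its value when the window closes?*

**Contributions.** There are two main results and one extension.

**(i) An evidence gate is exactly optimal** (Theorem 1). Sum rectified log-likelihood ratios over the neighbors on each relation, and keep the excess of each sum over a threshold. No injection lowers this score, and under one explicit attack no detector does better. In the model of the earlier theorem we obtain the exact optimum at every injection budget. Inside the window, it strictly exceeds what any linear gated detector achieves even without an attack.

**(ii) With deletions, gated and clipped sums are nearly optimal** (Theorem 2). The clipping levels are proportional to the edit costs. The error is exponentially small in the budget if a small slack in the budget is allowed. Without slack, it tends to zero with the signal per edge, uniformly in degrees, costs, and budget.

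**Extension: arbitrary degree laws** (Theorem 3). A gate that counts only suspicious neighbors beats dropping at every injection budget. For Poisson or power-law degrees, it does so at every finite deletion budget too.

| | Earlier theorem | This paper |
|---|---|---|
| Competing detectors | linear | all measurable detectors |
| Relations | one | any number |
| Degrees | $0$ or $d$ | four zero-inflated families; arbitrary in Theorem 3 |
| Neighbor features | Gaussian moments | any law, without approximation |
| Injections | fewer than $\tau$ | unrestricted in Theorems 1 and 3 |
| Deletions | absent from the gain calculation | Theorems 2 and 3 |

## 2 Problem Setup

We use the per-node form of the CSBM (Deshpande et al., 2018) with $R$ relations. A node has a feature $x\sim\mathcal N(\pm m,1)$, with $m>0$ and $+$ for fraud. On relation $r$ it has a finite multiset $Z_r$ of neighbor *marks*. The degree $|Z_r|$ has the same law in both classes and is not identically zero.

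Each neighbor is fraudulent with probability $p_r$ if the node is fraudulent, and with probability $q_r$ otherwise, where $0<q_r<p_r<1$. Marks lie in a standard Borel space. They have law $F_{1,r}$ for a fraudulent neighbor and $F_{0,r}\ne F_{1,r}$ for a benign one. All draws are independent given the node's label. *Gaussian marks* are the case $\mathcal N(\pm m,1)$. A mark may also be the whole subtree below a neighbor in the tree limit of a sparse graph, which covers message passing of any depth.

The marks seen by a fraudulent and by a benign node have laws
$$P_r=p_rF_{1,r}+(1-p_r)F_{0,r},\qquad Q_r=q_rF_{1,r}+(1-q_r)F_{0,r}.$$
Their ratio $L_r=dP_r/dQ_r$ lies between $L_r^-=(1-p_r)/(1-q_r)$ and $L_r^+=p_r/q_r$. We write $E$ for expectation over one mark drawn from $Q_r$, and $\Delta_r=E(L_r-1)_+>0$ for the total variation distance.

A *detector* is a measurable function $s(x,Z_1,\dots,Z_R)\in[-\infty,\infty]$. An *attack* is a randomized rule that sees a fraudulent node, its neighbors, and their labels. On relation $r$ it injects $b_r$ marks of its choice and deletes $k_r$ fraudulent neighbors (accomplices), at total cost $\sum_r(c_r^+b_r+c_r^-k_r)$. As in the earlier target-side model, benign observations do not change.

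Let $A(s;B)$ be the infimum of the AUC of $s$ over attacks of cost at most $B$, with ties counting one half. Put
$$A^\star(B)=\sup_sA(s;B),\qquad A_{\rm drop}=\Phi(\sqrt2m).$$
The second quantity is the AUC of the graph-free score $x$. Injections are *unrestricted* if $c^+=0$.

**Definition 1 (Zero-inflated Panjer degrees).** A node is *inactive* on $r$ with probability $\pi_r\in[0,1)$, and then has no neighbors on $r$. An *active* node has degree $D_r$ with mean $d_r>0$ and generating function
$$G_r(y)=(1+\sigma_r(1-y))^{-d_r/\sigma_r}.$$
This law is negative binomial for $\sigma_r>0$ and Poisson in the limit $\sigma_r=0$. For $-1\le\sigma_r<0$ it is binomial, with an integer number $N_r=d_r/|\sigma_r|$ of trials (Panjer, 1981).

The earlier theorem has $R=1$, $\sigma=-1$, $\pi>0$, and Gaussian marks. We write $\mathbb E_0$ for expectation over the neighborhood of an active benign node.

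## 3 Theory

**Levels of guarantee.** Theorem 1(a), (c), (d) and Theorem 3 give exact optima or strict gains within the model. Theorem 1(b) and Theorem 2 bound the distance to the optimum. All proofs are in Appendix A.

### 3.1 Certifying a detector by an attack

We certify a detector by finding an attack under which it is the log-likelihood ratio. This is the least-favorable-distribution method of Huber (1965), with the cost of the attack tracked.

**Lemma 1 (Certificate).** Suppose an attack of random cost $C$ gives fraudulent nodes a density proportional to $e^s$ with respect to the benign law. Let $A^\circ$ be the AUC of $s$ under this attack.

(a) No detector has AUC above $A^\circ$ under this attack, and $A^\star(B)\le A^\circ+\Pr(C>B)$.

(b) Suppose that for some $\lambda\ge0$ every permitted set of edits lowers $s$ by at most $\lambda$ times its cost, and that this attack lowers $s$ by exactly $\lambda C$. Then $A(s;B)\ge A^\circ-\Pr(\lambda C<\lambda B)$. Here $\lambda$ may depend on any part of the observation that cannot be edited.

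### 3.2 The optimal gate against injection

Let $t_r\in[L_r^-,L_r^+]$ solve the first equation below, and define the *evidence* $H_r$ by the second:
$$t_r-1=\sigma_rE(L_r-t_r)_+,\qquad H_r=\sum_{z\in Z_r}\Big(\log\frac{L_r(z)}{t_r}\Big)_+ . \tag{1}$$
Set $\theta_r=0$ if $\pi_r=0$. Otherwise let $\theta_r$ be the unique solution of
$$\pi_r\,\mathbb E_0\big(e^{H_r}-e^{\theta_r}\big)_+=\mathbb E_0\big(e^{\theta_r}-e^{H_r}\big)_+ . \tag{2}$$
The *evidence gate* is the detector
$$s^\circ=2mx+\sum_r(H_r-\theta_r)_+ . \tag{3}$$

For Gaussian marks, a *mean detector* is any score $w_0x+\sum_rw_r\bar x_r$. Here $\bar x_r$ is the mean of $Z_r$, or zero if $Z_r$ is empty, and $w_1,\dots,w_R$ are arbitrary functions of the degree vector. This class contains all the selections, reweightings, and degree gates of the earlier theorem.

**Theorem 1 (The evidence gate is optimal).** Let all relations have zero-inflated Panjer degrees, and let the attacker inject but not delete. Let $A^\circ$ be the clean AUC of $s^\circ$.

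(a) For all costs and budgets, $A(s^\circ;B)=A^\circ>A_{\rm drop}$. There is one injection attack under which $s^\circ$ is the log-likelihood ratio, up to a constant. Against unrestricted injections, $s^\circ$ maximizes over all detectors both the worst-case AUC and the worst-case true-positive rate at every false-positive rate.

(b) At a finite budget, $A^\star(B)-A^\circ$ is nonnegative and decays at least exponentially in $B$. If all $\sigma_r\le0$, it is at most $\Pr(\sum_rc_r^+D_r>B)$. In particular, it vanishes for binomial degrees once $B\ge\sum_rc_r^+N_r$.

(c) For Gaussian marks, the supremum of the AUC over mean detectors under the attack in (a) is strictly below $A^\circ$.

(d) In the model of the earlier theorem, let the attacker afford $b$ injections.

- If $b<d$, then $A^\star(B)$ is the clean Bayes AUC. It strictly exceeds the supremum of the clean AUC over mean detectors.
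- If $b\ge d$, then $A^\star(B)=A^\circ\ge1-\pi(1-A_{\rm drop})-2e^{-d\Delta^2/2}$.

The earlier window comes from averaging. An isolated fraudster who opens a degree gate gets to choose its own neighbor mean, whereas opening an evidence gate can only raise its score. By part (d), for large $d$ the relation still reduces the ranking error $1-\mathrm{AUC}$ to about $\pi$ times its graph-free value, however many edges are injected.

The theorem also confirms that isolation calls for a gate, since $\theta_r>0$ exactly when $\pi_r>0$. Inactive fraudsters can imitate any neighborhood, and they pick those with the least evidence. Equation (2) gives the level up to which there are enough of them to erase all differences between such neighborhoods.

For Poisson degrees, $t_r=1$. With Gaussian marks, a neighbor with $z\le0$ then contributes nothing, and one with $z>0$ contributes
$$\log\frac{p_re^{2mz}+1-p_r}{q_re^{2mz}+1-q_r}.$$

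### 3.3 Deletions and a shared budget

Now let $\sigma_r\le0$, $0\le c_r^+<\infty$, $0<c_r^-<\infty$, and $B>0$. Write $\mathrm{clip}(y;l,h)=\min(\max(y,l),h)$. For $\lambda\ge0$ define
$$L_r^\lambda=\mathrm{clip}\big(L_r;\ t_re^{-\lambda c_r^+},\ t_re^{\lambda c_r^-}\big),\qquad(1+\sigma_r)t_r=1+\sigma_rEL_r^\lambda, \tag{4}$$
where $t_r\in[L_r^-,L_r^+]$ is now chosen to satisfy the second equation. Put
$$H_r^\lambda=\sum_{z\in Z_r}\log\frac{L_r^\lambda(z)}{t_r},\qquad \kappa_r(\lambda)=d_r\big[c_r^+E(L_r^\lambda-L_r)_++c_r^-E(L_r-L_r^\lambda)_+\big].$$
Each term of $H_r^\lambda$ lies in $[-\lambda c_r^+,\lambda c_r^-]$. The function $\kappa_r$ is continuous, vanishes for large $\lambda$, and has $\kappa_r(0)=(c_r^++c_r^-)d_r\Delta_r$.

For a set $J$ of relations, let $\lambda_J=0$ if $\sum_{r\in J}\kappa_r(0)\le B$. Otherwise let $\lambda_J$ solve $\sum_{r\in J}\kappa_r(\lambda_J)=B$. Define
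$$s_J=2mx+\sum_{r\in J}\Big(H_r^{\lambda_J}-\log\mathbb E_0e^{H_r^{\lambda_J}}\Big).$$
Choose integer gates with $\tau_r=0$ if $\pi_r=0$, and $c_r^+\tau_r>B$ otherwise. The detector $\hat s$ applies $s_J$ with $J=\{r:|Z_r|\ge\tau_r\}$. The probability that some active relation's gate is closed, or can be closed, is at most
$$\omega=\sum_{r:\pi_r>0}\Pr\big(D_r<\tau_r+\lfloor B/c_r^-\rfloor\big).$$

**Theorem 2 (Gated and clipped sums are nearly optimal).** Let $\bar c=\max_r(c_r^++c_r^-)$ and $\eta=\max_r\frac{p_r-q_r}{q_r(1-p_r)}$.

(a) For every $\varepsilon\in(0,1)$,
$$A\big(\hat s;(1-\varepsilon)B\big)\ \ge\ A^\star\big((1+\varepsilon)B\big)-2e^{-\varepsilon^2B/(3\bar c)}-2\omega .$$

(b) If $\eta\le1/3$ and $\rho=\sqrt{R\eta\log(R/\eta)}$, then
$$A(\hat s;B)\ \ge\ A^\star(B)-8\rho-\frac{\rho^2}{3m}-2\omega .$$

(c) Let $R=1$ and $c^+=0$, so that every degree gate can be opened. Then (a) and (b) hold with $\omega=0$ for the evidence gate $2mx+(H^\lambda-\theta)_+$. Here $\lambda=\lambda_{\{1\}}$, and $\theta$ is defined as in (2) from $H^\lambda$.

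For degrees in $\{0,d\}$, a gate with $\omega=0$ is exactly one with $b<\tau$ and $B<c^-(d-\tau+1)$. These are the gate conditions of the earlier theorem. Under them, degree gating is nearly optimal among all detectors, deletions included, once the mean is replaced by the clipped sum. When $p-q$ is of order $d^{-1/2}$, with $q$, $m$, and $R$ fixed, the error in (b) is $O(d^{-1/4}\sqrt{\log d})$.

The decision to ignore the graph is taken jointly across relations. The detector uses only $x$ at a node whose open relations satisfy $\sum_{r\in J}(c_r^++c_r^-)d_r\Delta_r\le B$.

### 3.4 Arbitrary degree laws

Fix one relation whose degree $D$ has any law, including any mass at zero. Call a mark *suspicious* if $L>1$. Let $Y$ be the number of suspicious neighbors, and write $Y_1$ and $Y_0$ for this count at a clean fraudulent and a benign node. A *count gate* is a detector $2mx+w\mathbb 1[Y\ge j]$ with $w>0$ and $j\ge1$.

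**Theorem 3 (Count gates).** Let injections be unrestricted, and let the attacker afford $k<\infty$ deletions.

(a) Some count gate has worst-case AUC strictly above $A_{\rm drop}$ if either
$$k<\Delta\,\mathbb ED\qquad\text{or}\qquad\limsup_{n\to\infty}n^{-2}\log\Pr(D\ge n)=0 .$$

(b) Suppose $k=0$ and marks take two values. Take the greatest convex minorant of the points $(\Pr(Y_0<j),\Pr(Y_1<j))$, $0\le j\le\infty$. Let $e^{h(j)}$ be its slope between the abscissae of points $j$ and $j+1$, and keep $h$ constant beyond the support of $Y_0$. Then $2mx+h(Y)$ maximizes the worst-case AUC over all detectors.

The tail condition in (a) holds for Poisson, negative binomial, and power-law degrees, with or without zero inflation. Theorem 2 of Dongmo and Fokam Ninyim gives a finite budget beyond which linear detectors on fixed-degree relations should abandon the graph. For these degree laws and general detectors no such budget exists, although the remaining gain can be very small.

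## 4 Related Work

**Graph defenses and CSBM analyses.** The priced threat model, the degree gate, and the link between gating and isolation are due to Dongmo and Fokam Ninyim (2026), the closest earlier work. Geisler et al. (2020) and Chen et al. (2021) replace the neighbor mean by aggregators with a high breakdown point. Baranwal et al. (2023) derive optimal message passing for the sparse CSBM without an attacker. Gosch et al. (2023) use the clean Bayes classifier to study robustness.

**Monotone classifiers.** That monotone scores resist insertions is known from malware and spam detection (Íncer Romeo et al., 2018; Fleshman et al., 2018). Theorem 1 finds the best such score and the attack that proves it optimal.

**Robust testing.** Clipped likelihood ratios and least favorable laws come from Huber (1965) and Huber and Strassen (1973). Geraniotis and Poor (1985) apply this approach to Poisson processes with uncertain rates, under signal-to-noise and Chernoff criteria. Bhagoji et al. (2019) and Pydi and Jog (2021) characterize optimal adversarial risk by optimal transport. Vallinayagam et al. (2026) compare adaptive and oblivious contamination up to a slack in the budget, by coupling and concentration. For one relation of constant degree, Theorem 2(a) is close to Huber's construction combined with that argument. The additions here are random degrees, isolation, separate edit prices with a shared budget, and the uniform bound without slack.

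**Disclosure games.** Equation (2) has the form of the cutoff equation of Dye (1985) and Jung and Kwon (1988), in which senders with bad news pool with senders who have none. Imitation strategies also appear in Hart et al. (2017) and Gao (2022). There senders withhold observations, whereas here one class fabricates them.

## 5 Conclusion and Limitations

Against unrestricted injection, the optimal use of a partly isolated relation is to gate its summed evidence. The resulting gain over the graph-free detector holds at every injection budget. With deletions, clipping messages in proportion to edit costs is nearly optimal.

**Limitations.** We assume known parameters, a common degree law for the two classes, and no effect of edits on other nodes. The upper bounds on $A^\star$ assume that the attacker can choose injected marks freely. The performance guaranteed to our detectors holds for any candidate pool. We do not obtain the exact optimum with deletions, at small injection budgets outside Theorem 1(d), or for arbitrary degrees with general marks. Theorem 2 is uninformative when the budget is small and single edges are strongly informative. We report no experiments.

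## Impact Statement

The results are meant to guide the design of fraud detectors. The attacks are proof devices in an idealized model. Like any relational detector, an evidence gate can flag an innocent node because of its neighbors, so deployment requires control of false positives.

## Appendix A: Proofs

We drop the index $r$ when one relation is fixed.

### Proof of Lemma 1

Let $\Lambda\propto e^s$ be the density of the attacked law, and let $o,o'$ be independent benign observations. By symmetrization, the AUC of any detector $f$ under the attack is
$$\tfrac12+\tfrac14\,\mathbb E\big[(\Lambda(o)-\Lambda(o'))\,\mathrm{sign}(f(o)-f(o'))\big], \tag{5}$$
where the sign is zero at ties. The choice $f=s$ maximizes the integrand. Cancelling the attack whenever $C>B$ makes it affordable and changes any AUC by at most $\Pr(C>B)$. This proves (a).

For (b), let $S$ be the clean fraud score. An affordable attack leaves a score of at least $S-\lambda B$. This is at least $S-\lambda C$ outside the event $\lambda C<\lambda B$. ∎

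### Two attack constructions

**Lemma 2 (Reshaping an active neighborhood).** Let $\delta,\iota\ge0$ be bounded functions of the mark with $\delta\le L$, and put $L'=L-\delta+\iota$. Assume $1+\sigma EL'\ge0$. An active fraudulent node can delete and inject marks, with mean measures $d\,\delta Q$ and $d\,\iota Q$ respectively, so that the following hold.

(a) If $t>0$ and $(1+\sigma)t=1+\sigma EL'$, the result has density proportional to $\prod_{z\in Z}(L'(z)/t)$ with respect to the active benign law.

(b) If $\delta\le L-L^-$, only accomplices are deleted.

*Proof.* Delete each neighbor independently, with probability $\delta(z)/L(z)$ given its mark $z$. Under the condition in (b),
$$\delta Q\le P-L^-Q=(p-qL^-)F_1\le pF_1.$$
In that case we obtain the same thinning by deleting only accomplices, with probability given by the density of $\delta Q$ with respect to $pF_1$. The injections depend on the degree law.

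*Poisson.* Add an independent Poisson process of intensity $d\,\iota Q$. The result is Poisson with intensity $d\,L'Q$, and its density is $e^{-d(EL'-1)}\prod L'(z)$. Here $t=1$.

*Binomial.* Put $a=-\sigma$. Place the original neighbors uniformly at random in $N$ distinct slots. The slots are then independent. Each is empty with probability $1-a$, and otherwise carries a mark from $P$. After the deletions, fill each empty slot independently with probability $aE\iota/(1-a+aE\delta)$, reading $0/0$ as $0$. Draw the new mark from $\iota Q/E\iota$. The filling probability is at most one because $aEL'\le1$.

A slot now has measure $aL'Q$ on marks and is empty with probability $1-aEL'$. Under the condition in (a) this probability is $(1-a)t$, so the density is $t^N\prod(L'(z)/t)$. The formula also holds for $a=1$, when no slot is empty.

*Negative binomial.* Let $\Gamma$ be a gamma variable with shape $d/\sigma$ and scale $\sigma$. Given $\Gamma$, the clean neighborhood is Poisson with intensity $\Gamma P$. Draw $\Gamma$ from its conditional law given the clean degree, and act as in the Poisson case with $\Gamma$ in place of $d$. On neighborhoods of size $n$ the density is
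$$\frac{\mathbb E[\Gamma^ne^{-\Gamma EL'}]}{\mathbb E[\Gamma^ne^{-\Gamma}]}\prod L'(z)=\Big(\frac{1+\sigma}{1+\sigma EL'}\Big)^{n+d/\sigma}\prod L'(z)=t^{-d/\sigma}\prod\frac{L'(z)}t .\qquad∎$$

**Lemma 3 (Imitation by inactive nodes).** Let $\pi>0$. Let $H\ge0$ be a function of the neighborhood with $H(\emptyset)=0$ and $M=\mathbb E_0e^H<\infty$. Suppose active fraudulent nodes produce the law $e^H\mathbb Q/M$, where $\mathbb Q$ is the active benign law.

Then (2) has a unique solution $\theta$. It lies in $[0,\log M]$ and is positive if $M>1$. Moreover, inactive fraudulent nodes can inject, ending with $H\le\theta$, so that the whole fraud population has density proportional to $e^{(H-\theta)_+}$ with respect to the whole benign population.

*Proof.* Equation (2) is equivalent to
$$\pi(M-e^\theta)=(1-\pi)\,\mathbb E_0(e^\theta-e^H)_+ . \tag{6}$$
The left side minus the right side is continuous and strictly decreasing in $\theta$. It equals $\pi(M-1)\ge0$ at $0$ and is nonpositive at $\log M$. This gives the claims about $\theta$.

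Let an inactive node stay empty with probability $e^\theta/M$. Otherwise it injects a neighborhood according to the measure
$$\frac{1-\pi}{\pi M}\,(e^\theta-e^H)_+\,\mathbb Q,$$
whose mass is $1-e^\theta/M$ by (6). Write $[\emptyset]$ for the point mass at the empty neighborhood. The fraud law becomes
$$\frac{\pi e^\theta}M[\emptyset]+\frac{1-\pi}M\max(e^H,e^\theta)\,\mathbb Q=\frac{e^\theta}M\,e^{(H-\theta)_+}\big(\pi[\emptyset]+(1-\pi)\mathbb Q\big).\qquad∎$$

### Proof of Theorem 1

*The parameters.* The continuous function $t-1-\sigma E(L-t)_+$ equals $(1+\sigma)(L^--1)\le0$ at $L^-$ and $L^+-1>0$ at $L^+$. So (1) has a root.

Next, $H$ is not constant under $\mathbb Q$. We have $Q(L>t)>0$, since otherwise (1) gives $t=1$ and $L\le1$, contradicting $P\ne Q$. If $\sigma>-1$, degree zero has positive probability, so $H$ takes both zero and positive values. If $\sigma=-1$, then (1) forces $L\ge t$ almost surely, and $H$ is a sum of $d$ independent nonconstant terms.

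When $\pi>0$, both sides of (2) are therefore positive. So $(H-\theta)_+$ is nonconstant under the benign law for every $\pi$.

*(a), optimality.* Apply Lemma 2 with $\delta=0$ and $\iota=(t-L)_+$. Then $L'=\max(L,t)$, and the condition in Lemma 2(a) is exactly (1). Active fraudulent nodes obtain a density proportional to $e^H$, which also shows $\mathbb E_0e^H<\infty$. Their injected marks have $L<t$ and leave $H$ unchanged. Inactive nodes follow Lemma 3 and keep $(H-\theta)_+=0$.

Do this independently on each relation. The likelihood ratio of $x$ is $e^{2mx}$, so the attacked law has density proportional to $e^{s^\circ}$. This attack leaves $s^\circ$ unchanged, and no injection lowers $s^\circ$. Lemma 1 with $\lambda=0$ gives $A(s^\circ;B)=A^\circ$ and optimality in AUC. The Neyman–Pearson lemma, applied under the same attack, gives optimality at each false-positive rate.

*(c), and strictness in (a).* Write $s^\circ=2mx+h(Z)$. The function $h$ is nonconstant, and it is bounded on each degree vector. Suppose detectors $f_n=w_{0,n}x+h_n(Z)$ have AUC tending to $A^\circ$ under the attack. Since $\Lambda(o)\ne\Lambda(o')$ almost surely, (5) shows that the probability that $f_n$ and $s^\circ$ order $(o,o')$ differently tends to zero.

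Put $V=(h(Z)-h(Z'))/(2\sqrt2m)$. If $w_{0,n}\le0$, that probability is at least $\mathbb E\min(\Phi(V),1-\Phi(V))>0$. So $w_{0,n}>0$ eventually, and we may rescale to $w_{0,n}=2m$. Define $V_n$ from $h_n$ in the same way. The probability is now $\mathbb E|\Phi(V_n)-\Phi(V)|$, so $V_n\to V$ in probability.

For the graph-free detector $V_n=0$, while $V$ is not almost surely zero. Hence $A_{\rm drop}<A^\circ$.

For mean detectors, condition on the degree vectors of $Z$ and $Z'$. Each $V_n$ lies in the span of the finitely many nonempty neighbor means. A finite-dimensional space of random variables is closed under convergence in probability, so $V$ lies in this span. The means are independent and unbounded, while $V$ is bounded, so $V=0$. This holds for every pair of degree vectors, which contradicts the nonconstancy of $h$.

*(b).* By Lemma 1(a), it suffices to bound the number of injections. An inactive node injects either nothing or a neighborhood from $\mathbb Q$ reweighted by $(e^\theta-e^H)_+$. The mean of this weight given the degree is nonincreasing in the degree. So the number injected is stochastically at most $D$.

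An active node injects a $\mathrm{Bin}(N,aE\iota)$, $\mathrm{Poi}(dE\iota)$, or $\mathrm{Poi}(\Gamma E\iota)$ number of marks. These laws and that of $D$ have exponentially decaying tails. If $\sigma\le0$, then $E\iota\le t\le1$, so this number is also stochastically at most $D$. Independence across relations gives (b).

*(d).* Let $b<d$. Use the clean log-likelihood ratio $2mx+\sum_z\log L(z)$ when the degree is $0$ or $d$, and the score $+\infty$ otherwise. Every nonempty affordable injection gives the score $+\infty$. So this detector keeps the clean Bayes AUC, which no detector can exceed. The argument for (c), applied with no attack and $h=\sum_z\log L(z)$, gives the strict inequality.

Let $b\ge d$. Part (b) gives $A^\star(B)=A^\circ$. Let $Y$ count marks with $L>1$, and put $\alpha=P(L>1)$ and $\beta=Q(L>1)$, so that $\alpha-\beta=\Delta$. No injection lowers the score $2mx+w\mathbb 1[Y\ge d(\alpha+\beta)/2]$, so its clean AUC is at most $A^\circ$.

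By Hoeffding's inequality, the indicator is $1$ for an active fraudulent node and $0$ for a benign node, each except with probability at most $e^{-d\Delta^2/2}$. Letting $w\to\infty$ gives $A^\circ\ge(1-\pi)+\pi A_{\rm drop}-2e^{-d\Delta^2/2}$. ∎

### Proof of Theorem 2

We use the standard Bernstein and Chernoff bounds. If $X$ is a sum of independent $[0,1]$-valued variables and has mean $\mu$, then
$$\Pr(X\ge\mu+y)\le e^{-y^2/(2\mu+2y/3)},\qquad\Pr(X\le\mu-y)\le e^{-y^2/(2\mu)}. \tag{7}$$
By taking limits, the sum may also include independent Poisson variables with coefficients in $[0,1]$.

*The parameters.* The second equation in (4) says that $1-t+\sigma(EL^\lambda-t)=0$. At $t=L^-$ we have $t\le L^\lambda\le L$, so the left side is nonnegative. At $t=L^+$ we have $L\le L^\lambda\le t$, so it is nonpositive. Hence a root exists.

For $-1<\sigma\le0$ the left side is strictly decreasing in $t$, so the root is unique. For $\sigma=-1$, the function $L^\lambda$ is nondecreasing in $t$ and has mean one at each root, so it is almost surely the same for all roots. Limits of roots are roots, and $t$ ranges over a compact interval, so $\kappa$ is continuous.

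At $\lambda=0$ we get $L^0=t=1$. For large $\lambda$, no clip with a positive cost binds. This gives the stated values of $\kappa$, and $\lambda_J$ exists by continuity.

Since $L^\lambda$ lies between $L$ and $t$, it lies in $[L^-,L^+]$. Also $L^+-L^-\le\eta L^-$. Therefore
$$|L^\lambda-L|\le\eta\min(L,L^\lambda),\qquad|1-t|\le\eta t. \tag{8}$$

*Revealing the active set.* Add the set $J$ of active relations to the observation, as a part that cannot be edited. Upper bounds for this larger class of detectors also bound $A^\star$.

An attack of cost at most $B$ cannot open the gate of an inactive relation. The gates of all active relations stay open except with probability at most $\omega$, and the same holds for a benign node. So $\hat s$ and $s_J$ agree on both nodes of a pair except with probability $2\omega$. It suffices to prove (a) and (b) for $s_J$, with $\omega=0$.

*(a).* On each $r\in J$, apply Lemma 2 with $\lambda=\lambda_J$, $\delta=(L-L^\lambda)_+$, and $\iota=(L^\lambda-L)_+$. Only accomplices are deleted, because $L^\lambda\ge L^-$. The set $J$ has the same law in both classes, so the attacked law has density $e^{s_J}$. Let $A^\circ$ now denote the AUC of $s_J$ under this attack.

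Each deleted mark contributes exactly $\lambda c_r^-$ to the score, and each injected mark exactly $-\lambda c_r^+$. These are the extreme values of a message, so Lemma 1(b) applies.

Given $J$, the cost $C$ has mean $\sum_{r\in J}\kappa_r(\lambda_J)\le B$, with equality if $\lambda_J>0$. A binomial slot costs at most $\bar c$, so (7) applies to $C/\bar c$. Hence both $\Pr(C>(1+\varepsilon)B)$ and $\Pr(\lambda C<\lambda(1-\varepsilon)B)$ are at most $e^{-\varepsilon^2B/(3\bar c)}$. Lemma 1 gives (a).

*(b).* We compare this attack with a slightly weaker and a slightly stronger one. Put $u=\sqrt{\log(R/\eta)}\ge1$ and $\psi(K)=\min(K,u\sqrt K)$. Then
$$\rho=u\sqrt{R\eta},\qquad 2Re^{-u^2/2}\le2\rho .$$
On each active relation, let $K^+=dE\iota$ and $K^-=dE\delta$ be the mean edit counts. For $\xi\in\{-1,0,2\}$, define $\mathcal A_\xi$ by Lemma 2, after multiplying $\iota$ by $1+\xi\psi(K^+)/K^+$ and $\delta$ by $1+\xi\psi(K^-)/K^-$. We read $0/0$ as $0$. Thus $\mathcal A_0$ is the attack from (a).

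*Step 1: the edits are well defined.* By (8), the new deletion rate is at most $3\eta L\le L$. In the binomial case, (4) gives $K^+-K^-=N(1-a)(1-t)$. The function $\psi$ is concave and nondecreasing with $\psi(0)=0$, so
$$|\psi(K^+)-\psi(K^-)|\le\psi\big(N(1-a)|1-t|\big). \tag{9}$$
The new probability of an empty slot is $(1-a)t-\xi(\psi(K^+)-\psi(K^-))/N$. By (8) and (9), it is at least $(1-2\eta)(1-a)t\ge0$, as Lemma 2 requires.

The attack $\mathcal A_{-1}$ deletes only accomplices. We use $\mathcal A_2$ only as a coupling, so it need not.

*Step 2: the resulting laws are close.* We bound the Kullback–Leibler divergence of the law under $\mathcal A_\xi$ from the law under $\mathcal A_0$, using $\log y\le y-1$ on each slot or on the Poisson intensity. By (8), the marks of one relation contribute at most
$$d\,E\frac{(L'-L^\lambda)^2}{L^\lambda}\le\xi^2\eta\sum_\pm\frac{\psi(K^\pm)^2}{K^\pm}\le2\xi^2u^2\eta .$$
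Empty slots occur only in the binomial case with $a<1$. By (8) and (9), they contribute at most
$$\frac{\xi^2(\psi(K^+)-\psi(K^-))^2}{N(1-a)t}\le\xi^2u^2\frac{|1-t|}t\le\xi^2u^2\eta .$$
Sum over relations and apply Pinsker's inequality. The total variation distance is at most $|\xi|\sqrt{3/2}\,\rho$.

*Step 3: upper bound.* Index the at most $2R$ actions by $i$, with costs $c_i$ and mean counts $K_i$ under $\mathcal A_0$. Under $\mathcal A_{-1}$, action $i$ has a binomial or Poisson count with mean $K_i-\psi(K_i)$. This count is zero if $K_i\le u^2$. Otherwise, by (7), it exceeds $K_i$ with probability at most $e^{-u^2/2}$.

Since $\sum_ic_iK_i\le B$, the attack is affordable except with probability $2\rho$. Cancelling it on that event, and using Step 2 and Lemma 1(a), we get
$$A^\star(B)\le A^\circ+\big(\sqrt{3/2}+2\big)\rho .$$

*Step 4: lower bound.* Under $\mathcal A_2$, the count of action $i$ is at least $K_i-u^2$, except with probability $e^{-u^2/2}$. This is trivial if $K_i\le u^2$. Otherwise the mean is $K_i+2u\sqrt{K_i}\le3K_i$, and (7) applies.

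If $K_i>0$, the corresponding clip binds, so $\lambda c_i\le\log(L^+/L^-)\le\eta$. Also $\lambda B=\lambda\sum_ic_iK_i$. Hence the cost $C$ of $\mathcal A_2$ satisfies
$$\lambda B\le\lambda C+2Ru^2\eta=\lambda C+2\rho^2$$
except with probability $2\rho$. The edits of $\mathcal A_2$ lower the score by exactly $\lambda C$. Outside the exceptional event, every affordable attack therefore leaves a score at least that under $\mathcal A_2$ minus $2\rho^2$.

The edits of $\mathcal A_2$ do not depend on $x$. Given the active sets and neighborhoods, the difference between the resulting fraud score and a benign score is Gaussian with variance $8m^2$. A shift by $2\rho^2$ thus costs at most $2\rho^2/(4\sqrt\pi\,m)\le\rho^2/(3m)$ in AUC. With Step 2,
$$A(s_J;B)\ge A^\circ-\big(2\sqrt{3/2}+2\big)\rho-\frac{\rho^2}{3m}.$$
Since $3\sqrt{3/2}+4<8$, Steps 3 and 4 prove (b).

*(c).* With $c^+=0$ we have $H^\lambda\ge0$ and $H^\lambda(\emptyset)=0$. In each attack above, let inactive nodes follow Lemma 3, at no cost. Under $\mathcal A_0$ the evidence gate is then the log-likelihood ratio up to a constant.

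An inactive node ends with relation term zero, the least possible value. For an active node, the comparisons in (a) and in Step 4 hold for $H^\lambda$. They pass to $(H^\lambda-\theta)_+$ because this map is nondecreasing and 1-Lipschitz. The bounds on costs and total variation are unchanged, and $J$ need not be revealed. ∎

### Proof of Theorem 3

Put $\alpha=P(L>1)$, $\beta=Q(L>1)$, and $\gamma=\beta/\alpha$. Then $0<\beta<\alpha<1$ and $\alpha-\beta=\Delta$.

*(a).* Every attack leaves at least $Y_1-k$ suspicious neighbors. So the worst-case AUC of a count gate is at least
$$\mathbb E\,\Phi\Big(\sqrt2m+\frac{w}{2\sqrt2m}\big(\mathbb 1[Y_1\ge j+k]-\mathbb 1[Y_0\ge j]\big)\Big).$$
This equals $A_{\rm drop}$ at $w=0$. Its derivative there has the sign of $\Pr(Y_1\ge j+k)-\Pr(Y_0\ge j)$. If no count gate beats $A_{\rm drop}$, then $Y_1\le_{\rm st}k+Y_0$, where $\le_{\rm st}$ is the stochastic order.

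Write $\gamma\circ Y$ for a $\mathrm{Bin}(Y,\gamma)$ variable. Then $Y_0$ has the law of $\gamma\circ Y_1$, and thinning preserves the stochastic order. Iteration gives
$$Y_1\le_{\rm st}\sum_{i=0}^{n-1}\mathrm{Bin}(k,\gamma^i)+\gamma^n\circ Y_1,$$
with independent terms. The last term tends to zero in probability, so $Y_1\le_{\rm st}\sum_{i\ge0}\mathrm{Bin}(k,\gamma^i)$.

Taking means gives $\alpha\,\mathbb ED\le k/(1-\gamma)$, that is, $\Delta\,\mathbb ED\le k$. So the first condition fails.

Taking generating functions gives, for all $y\ge2$ and some constant $C_0>0$,
$$\mathbb E(1+\alpha y)^D\le\prod_{i\ge0}(1+\gamma^iy)^k\le e^{C_0\log^2y}.$$
Indeed, only $O(\log y)$ indices have $\gamma^iy>1$, each of their factors is at most $(1+y)^k$, and the other factors have a bounded product. Markov's inequality with $\log y=n/(2C_0)$ gives $\Pr(D\ge n)\le\alpha^{-n}e^{-n^2/(4C_0)}$ for large $n$. So the second condition fails too.

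*(b).* A neighborhood is a pair $(n_1,n_0)$ of counts of suspicious and other marks. Injections move it upward in the product order. Let $\mathbb P$ and $\mathbb Q$ now be its clean laws in the two classes. Their ratio is
$$\Lambda(n_1,n_0)=\Big(\frac\alpha\beta\Big)^{n_1}\Big(\frac{1-\alpha}{1-\beta}\Big)^{n_0},$$
which increases in $n_1$ and decreases in $n_0$.

The slopes $e^{h(j)}$ are finite and nondecreasing. They are positive because the ratios $\Pr(Y_1<j)/\Pr(Y_0<j)$, $j\ge1$, are positive and tend to one.

Let $W=\{j_1\le n_1<j_2\}$ be a maximal block on which $e^h$ takes a constant value $\nu$; here $j_2$ may be infinite. The minorant passes through the points at both ends of the block and lies on or below those between. Hence
$$(\mathbb P-\nu\mathbb Q)(W)=0,\qquad(\mathbb P-\nu\mathbb Q)(W\cap\{n_1\ge j\})\le0\quad\text{for all }j. \tag{10}$$
In particular, $\mathbb P^\circ=e^{h}\mathbb Q$ is a probability law, and $h$ has the same distribution under $\mathbb P$ and $\mathbb P^\circ$.

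Let $U$ be an upward-closed set. Let $j$ be the least first coordinate of a point $(j,i)\in U$ with $\Lambda(j,i)>\nu$, or $j=\infty$ if there is none. By this choice, $\Lambda\le\nu$ on $U\setminus\{n_1\ge j\}$. A point of $\{n_1\ge j\}\setminus U$ must have $n_0<i$, so $\Lambda>\nu$ there. Therefore
$$(\mathbb P-\nu\mathbb Q)(W\cap U)\le(\mathbb P-\nu\mathbb Q)(W\cap\{n_1\ge j\})\le0 .$$
Summing over blocks gives $\mathbb P(U)\le\mathbb P^\circ(U)$.

By Strassen's theorem (1965), two laws on a countable partially ordered set that satisfy this inequality for every upward-closed set admit an ordered coupling. Such a coupling is an injection attack that turns $\mathbb P$ into $\mathbb P^\circ$. Along it $h$ cannot decrease, and its distribution does not change, so $h$ is unchanged almost surely. No injection lowers $h$. Lemma 1 with $\lambda=0$ completes the proof. ∎
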